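# Maxing over Many Menus with Few Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under strong stochastic transitivity alone, PAC maximum selection (maxing) among $n$ elements takes linearly many comparisons. We determine how far this extends when an $\epsilon$-maximum is needed in each of several subsets, or *menus*, given in advance. For $m\le n^2$ menus, $\Omega(\frac{n\sqrt m}{\epsilon^2}\log\frac1\delta)$ expected comparisons can be necessary, and this is tight once $m\ge\log^{26}n$. We then associate with every family of menus a combinatorial *hub number* $H$, and show that its complexity is $\frac H{\epsilon^2}\log\frac1\delta$ up to factors polylogarithmic in $n$. When $H\ge n^{1+c}$ for a fixed $c>0$ and $\delta\le n^{-2}$, the bounds match up to constants. All results assume $\epsilon,\delta\le1/8$ and $n$ above an absolute constant.

## 1 Introduction

### 1.1 Motivation

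One best element is rarely all that is needed. A store wants its best product for every combination of filters, and a map wants the best restaurant in every neighborhood. The usual solution ranks everything once and reads all the answers from the ranking.

Falahatgar, Hao, Orlitsky, Pichapati and Ravindrakumar [1] showed that if only strong stochastic transitivity is assumed, this solution is expensive: maxing is linear, but ranking is quadratic. Their results are the two ends of a single problem. Maxing asks for a winner in one subset, and ranking is equivalent to finding a winner in every subset. We study the families of subsets that lie in between.

### 1.2 Terminology and previous results

Comparisons are independent, and element $x\in[n]$ beats $y$ with unknown probability $p_{x,y}=1-p_{y,x}$, where $p_{x,x}=\frac12$. Write $\tilde p_{x,y}=p_{x,y}-\frac12$. A model is *strongly stochastically transitive (SST)* if $\tilde p_{x,y},\tilde p_{y,z}\ge0$ imply $\tilde p_{x,z}\ge\max(\tilde p_{x,y},\tilde p_{y,z})$. It satisfies the *stochastic triangle inequality* if they imply $\tilde p_{x,z}\le\tilde p_{x,y}+\tilde p_{y,z}$. We assume only SST.

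An SST model has a ranking, which we fix. Considering the three possible positions of $z$ shows that

$$x\text{ precedes }y\quad\Longrightarrow\quad p_{x,z}\ge p_{y,z}\ \text{ for all }z.\tag{1}$$

An element $r\in S$ is an *$\epsilon$-maximum* of $S$ if $\tilde p_{x,r}\le\epsilon$ for all $x\in S$. Let $b(S)$ be the first element of $S$ in the ranking. As [1] observed, (1) implies that an $\epsilon$-maximum of any subset of $S$ containing $b(S)$ is an $\epsilon$-maximum of $S$.

Let $\mathcal F$ be a known family of *menus*, subsets of $[n]$ with at least two elements each. We assume that every element belongs to some menu. A *PAC algorithm for $\mathcal F$* adaptively compares any pairs it likes and outputs $r(S)\in S$ for each menu. In every SST model, with probability $\ge1-\delta$, all its outputs must be $\epsilon$-maxima of their menus. Let $Q(\mathcal F,\epsilon,\delta)$ be the smallest worst-case expected number of comparisons of such an algorithm. Throughout, $0<\epsilon,\delta\le\frac18$ and $n\ge2^{12}$.

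With the triangle inequality, [2] gave a near-optimal ranking algorithm, and [3] reduced its cost to $\mathcal O(n\log n/\epsilon^2)$ for $\delta\ge1/n$. That many comparisons then serve every family. With SST alone, [1] solved one menu with $\mathcal O(\frac n{\epsilon^2}\log\frac1\delta)$ comparisons and proved an $\Omega(n^2)$ ranking bound by hiding one decisive pair among near-ties. For $m$ menus, its algorithms give $\mathcal O(\frac1{\epsilon^2}\min\{nm\log\frac m\delta,\ n^2\log\frac n\delta\})$.

The noiseless version is the *set-maxima* problem [4], which [5] solved with $\mathcal O(n\log(2+m/n))$ expected comparisons. [6] studied best arms in overlapping groups when rewards are observed directly, and [7] studied selection and sorting of numbers when close ones cannot be told apart. In these settings, too, a near-linear ranking gives approximate answers for all menus. We know of no earlier treatment of general menu families under SST alone.

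## 2 Results and Outline

Our bounds use the following parameter. The word *hub* is borrowed from the literature on distance labelings such as [8].

A *hub assignment* for a family $\mathcal G$ of nonempty sets picks a hub $r(S)\in S$ for each set. Its *claims* are the ordered pairs $(x,r(S))$ with $x\in S\setminus\{r(S)\}$. A pair arising from several sets counts once. Let $h(\mathcal G)$ be the least number of claims of any assignment.

A *tiering* $\mathcal T$ is an ordered partition of $[n]$ into *tiers*. Let $S^{\mathcal T}$ be the intersection of $S$ with the first tier that it meets, and let $\mathcal F^{\mathcal T}=\{S^{\mathcal T}:S\in\mathcal F\}$. The *hub number* is

$$H(\mathcal F)=\max_{\mathcal T}\,h(\mathcal F^{\mathcal T}).$$

With a single tier every element appears in a claim, so $n/2\le H(\mathcal F)\le n^2$. The maximum over tierings matters. The triples containing a fixed element $z$ have $h=n-1$, but placing $z$ alone in the last tier gives $H\ge\binom{n-1}2$.

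We answer three questions.

**1) Can $m\le n^2$ menus be served with near-linearly many comparisons?** No. Theorem 2 gives families that need $\Omega(\frac{n\sqrt m}{\epsilon^2}\log\frac1\delta)$. Theorem 10 matches this for $m\ge\log^{26}n$.

**2) Is there a formula for every family?** Yes, up to logarithms. Theorems 4 and 7 give, with $H=H(\mathcal F)$,

$$\Omega\Big(\frac{H}{\epsilon^2\log n}\log\frac1\delta\Big)\ \le\ Q(\mathcal F,\epsilon,\delta)\ \le\ \mathcal O\Big(\frac{H\log^2n+n\log^4n}{\epsilon^2}\log\frac n\delta\Big).$$

For $H\ge n^{1+c}$ and $\delta\le n^{-2}$, Corollary 8 gives the exact order.

**3) Do natural families fall strictly between linear and quadratic?** Yes. By Theorem 11, conjunctions of binary filters have hub number $\Theta(n^{\log_23})$. Disks in the plane are near-linear, while rectangles can be quadratic.

Section 3 presents the lower bounds, Section 4 the algorithms, and Section 5 the examples. All proofs are in the appendices.

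## 3 Lower Bounds

### 3.1 Staircases

Fix a tiering $\mathcal T$ and a PAC algorithm for $\mathcal F$ whose expected cost is finite. In the *null model*, $\tilde p_{x,y}=2\epsilon$ when $x$ lies in an earlier tier than $y$, and $\tilde p_{x,y}=0$ within tiers. This model is SST. Write $P_0$ and $E_0$ for probability and expectation under it, $N_{x,y}$ for the number of comparisons between $x$ and $y$, and $N$ for the total.

The output of the algorithm commits it to the claims

$$Y=\{(x,r(S)):\ S\in\mathcal F,\ r(S)\in S^{\mathcal T},\ x\in S^{\mathcal T}\setminus\{r(S)\}\}.$$

We try to falsify one of them without being noticed. SST restricts which pairs can be made decisive together. Call a set $G$ of within-tier ordered pairs a *staircase* if each tier can be ordered so that, whenever $(x,y)\in G$:

- $x$ comes before $y$;
- $(x',y')\in G$ for all $x'$ at or before $x$ and all $y'$ at or after $y$ in that tier.

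The hidden pair of [1] is a staircase of size one. Let $\varphi(a)=a\ln\frac a{e\delta}$. This function is convex, and it increases for $a\ge\delta$. Since $\delta\le\frac18$,

$$\varphi(a)\ge\varphi(\tfrac12)\ge\tfrac1{11}\ln\tfrac1\delta\qquad\text{for }a\ge\tfrac12.\tag{2}$$

The first lemma says that a staircase likely to meet $Y$ must be sampled. Its proof is in A.1.

**Lemma 1.** *For every staircase $G$,*
$$11\epsilon^2\sum_{(x,y)\in G}E_0N_{x,y}\ \ge\ \varphi\big(P_0(Y\cap G\ne\varnothing)\big).$$

### 3.2 Families with $m$ menus

Split the elements into about $\sqrt m$ blocks, and let the menus be the unions of two blocks. Whichever block supplies a menu's winner, any single element of the other block might beat it. These checks cannot be shared between menus. The proof is in A.2.

**Theorem 2.** *For every $1\le m\le n^2$, some family of at most $m$ menus has $Q(\mathcal F,\epsilon,\delta)=\Omega\big(\frac{n\sqrt m}{\epsilon^2}\log\frac1\delta\big)$.*

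### 3.3 Every family

For a general family we know only that $Y$ has at least $H$ pairs. The algorithm can randomize both their location and their shape, which may be a star, a matching, or anything else. At constant $\delta$ it can afford to ignore one hidden pair, since that pair may be unlikely to lie in $Y$. We need a sparse random staircase that meets *every* large set of pairs.

A random semiorder, in the sense of Luce [10], does this. Give each element an independent positive strength $\xi_x$ with $\Pr(\xi_x>s)=\frac1{1+s}$. For $\theta=H/1024\ge2$, let

$$G_\theta=\{(x,y):\ x,y\text{ share a tier and }\xi_x\ge\theta\xi_y\}.$$

Ordering by decreasing strength shows that $G_\theta$ is a staircase. Because $\xi$ and $1/\xi$ both have heavy tails, it works at all degree scales at once. The proof is in A.3.

**Lemma 3.** *$G_\theta$ contains any given pair, in one direction or the other, with probability at most $\frac{5\ln n}\theta$. It meets any given set of at least $H$ within-tier ordered pairs with probability at least $\frac34$.*

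Averaging Lemma 1 over this staircase yields our main lower bound. The proof is in A.4.

**Theorem 4.** *Every family of menus satisfies*
$$Q(\mathcal F,\epsilon,\delta)=\Omega\Big(\frac{H(\mathcal F)}{\epsilon^2\log n}\log\frac1\delta\Big).$$
*If $\delta\le n^{-2}$, then $Q(\mathcal F,\epsilon,\delta)=\Omega\big(\frac{H(\mathcal F)}{\epsilon^2}\log\frac1\delta\big)$.*

## 4 Maxing

The lower bounds perturb models made of tiers. We now show that arbitrary SST models are not much harder, because Borda scores cut them into tiers in which almost all elements are nearly tied.

To *estimate* a mean within $a$, we average $\lceil\frac1{2a^2}\ln\frac{2n^{10}}\delta\rceil$ fresh samples. By Hoeffding's inequality, the estimate is inaccurate with probability at most $\delta/n^{10}$. Lemmas 5 and 6 assume accurate estimates.

### 4.1 Windows

For $T\subseteq[n]$, the Borda score $s_T(x)=\frac1{|T|}\sum_{z\in T}p_{x,z}$ can be sampled by comparing $x$ with a random element of $T$, as in [1]. Given integers $K,w\ge2$, let $\eta=\frac\epsilon{12wK}$, and estimate each score within $\eta$.

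We use the shifting technique of [11]. For $0\le i<w$, *grid $i$* is $\{5\eta(i+wk):k\in\mathbb Z\}$. It cuts the line into half-open intervals. Elements whose estimates fall in one interval form a *window*, and windows are ordered by decreasing estimates. For a given grid:

- An element is *borderline* if its estimate is within $2\eta$ of a grid point.
- A set $S\subseteq T$ is *clear* if one window contains all its elements whose estimates are within $2\eta$ of the largest estimate in $S$.
- For a window $C$, let $B(C)$ be the set of $x\in C$ with $|\tilde p_{x,y}|\ge\epsilon/2$ for some $y\in C$.

The algorithm can observe the first two properties, but not $B(C)$. The next two lemmas are proved in B.1.

**Lemma 5.**

*(a) Each element is borderline for at most one grid. If $b(S)$ is not borderline, then $S$ is clear.*

*(b) If $S$ is clear, then $b(S)$ lies in the first window that meets $S$.*

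*(c) Every window satisfies $|B(C)|\le|T|/K$.*

Inside a window, we *check* a claim $(x,r)$ by estimating $\tilde p_{x,r}$ within $\epsilon/8$. A hub *passes* for a set if all the claims it makes for that set have estimates at most $7\epsilon/8$. Let $W_C$ be the set of $x$ for which some checked claim $(x,r)$ in $C$ has an estimate above $5\epsilon/8$.

**Lemma 6.** *$W_C\subseteq B(C)$. If all claims of a set $S\subseteq C$ are checked, then either its hub passes and is an $\epsilon$-maximum of $S$, or its hub does not pass and $b(S)\in W_C$.*

### 4.2 MENU-MAXIMIZE

Lemmas 5 and 6 let us either answer a menu or confine its best element to a tier that is $K$ times smaller. The exception is a menu that is not clear, which we postpone to a later pass. There may be exponentially many menus, but they have at most $n$ distinct best elements. We therefore track a set $M$ containing the best elements of all unanswered menus.

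---
**Algorithm 1** MENU-MAXIMIZE$(\mathcal F,\epsilon,\delta,K)$

Set $D=\lfloor\log_Kn\rfloor+1$, $w=DK$ and $M=[n]$. Make $D$ *passes*.

A pass starts with the single *live* tier $[n]$, with all unanswered menus *active*, and with $M'=\varnothing$. It runs $D$ rounds and then sets $M\leftarrow M'$. Below, $\mathcal T$ always denotes the current tiering. Each round does the following.

1. In each live tier $T$, estimate all scores $s_T$ within $\eta$.
2. Choose the grid with the fewest borderline elements of $M$, and add those elements to $M'$. Deactivate each menu $S$ for which $S^{\mathcal T}$ is not clear. Replace each live tier by its windows.
3. Take an optimal hub assignment for $\mathcal F^{\mathcal T}$, and check all its claims that lie in these windows.
4. For each active $S$, if the hub of $S^{\mathcal T}$ passes, output it for $S$ and deactivate $S$.
5. Replace each window $C$ by $W_C$ followed by $C\setminus W_C$, dropping empty sets. The nonempty sets $W_C$ are the new live tiers.

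If inaccurate estimates leave a step undefined or a menu unanswered, output arbitrarily.

---

We count only comparisons, and do not claim that optimal hubs can be computed efficiently. The proof of the next theorem is in B.2.

**Theorem 7.** *For any family $\mathcal F$ of nonempty subsets of $[n]$, any integer $K\ge2$ and any SST model, MENU-MAXIMIZE uses*
$$\mathcal O\Big(\frac{D^2\,(H(\mathcal F)+nD^2K^4)}{\epsilon^2}\log\frac n\delta\Big)$$
*comparisons, and with probability $\ge1-\delta$ outputs an $\epsilon$-maximum of every set in $\mathcal F$.*

Taking $K=2$ gives the upper bound in Section 2. Taking $K=\lceil n^{c/4}\rceil$ gives $D\le4/c+1$ and $nK^4\le16n^{1+c}$. Together with Theorem 4, this proves the following.

**Corollary 8.** *Fix $c>0$. For every family of menus with $H(\mathcal F)\ge n^{1+c}$ and every $\delta\le n^{-2}$,*
$$Q(\mathcal F,\epsilon,\delta)=\Theta_c\Big(\frac{H(\mathcal F)}{\epsilon^2}\log\frac1\delta\Big).$$

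### 4.3 SAMPLE-HUBS

It remains to match Theorem 2 without logarithmic losses. Choose hubs by ordering the elements at random and taking the first element of each set. The analysis is a standard random-sampling argument in the style of [12], given in B.3.

**Lemma 9.** *Let $\mathcal G$ be a family of nonempty subsets of $V$, with hubs chosen by a uniformly random order.*

*(a) If $|\mathcal G|\le m$, the expected number of claims is at most $3|V|\sqrt m$. For any fixed $B\subseteq V$, the expected number of claims with an element in $B$ is at most $4\sqrt{|B||V|m}$.*

*(b) If, for every $U\subseteq V$, at most $3|U|$ two-element sets have the form $S\cap U$ with $S\in\mathcal G$, the expected number of claims is at most $6|V|(1+\ln|V|)$.*

Checking every claim would still cost an extra factor $\log n$. Instead we search for one nearly worst claim. By SST, its two elements expose all the other false claims. The search uses *median elimination* [13]. Among $k$ Bernoulli arms, it finds one whose mean is within $a$ of the largest with probability $\ge1-\delta'$, using $\mathcal O(\frac k{a^2}\log\frac1{\delta'})$ samples.

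---
**Algorithm 2** SAMPLE-HUBS$(\mathcal F,\epsilon,\delta)$

Set $T=[n]$, $w=2$ and $K=\lceil\log^6n\rceil$, and estimate all Borda scores within $\eta$. Assign each menu to a grid for which it is clear, and replace it by its intersection with the first window that it meets. For each grid, run steps 1–5 in every window $C$, and then run step 6.

1. Choose hubs for the menus in $C$ by a random order of $C$. If there are no claims, output these hubs and skip steps 2–5.
2. Treat each claim $(x,r)$ as an arm with mean $p_{x,r}$. Run median elimination with $a=\epsilon/4$ and $\delta'=\frac{\delta|C|}{8n}$, obtaining $(x_0,y_0)$.
3. For every $z\in C$, estimate $\tilde p_{z,y_0}$ and $\tilde p_{x_0,z}$ within $\epsilon/8$. Put $z$ in $Z$ if either estimate exceeds $5\epsilon/8$.
4. Check every claim with an element in $Z$. If its estimate exceeds $5\epsilon/8$, call its hub *suspect*. Then check all remaining claims of suspect hubs.
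5. Answer each menu whose hub is not suspect, or passes, with that hub. Replace each other menu $S$ by $S\cap W_C$.
6. Run MENU-MAXIMIZE on the unanswered sets, with confidence parameter $\delta/4$ and with its parameter $K$ equal to $2$.

If inaccurate estimates leave a step undefined, output arbitrarily.

---

The proof of the next theorem is in B.4.

**Theorem 10.** *For every family of at most $m$ menus, SAMPLE-HUBS is a PAC algorithm that uses $\mathcal O\big(\frac{n(\sqrt m+\log^{13}n)}{\epsilon^2}\log\frac1\delta\big)$ comparisons in expectation. Hence, for $\log^{26}n\le m\le n^2$,*
$$\max_{|\mathcal F|\le m}Q(\mathcal F,\epsilon,\delta)=\Theta\Big(\frac{n\sqrt m}{\epsilon^2}\log\frac1\delta\Big).$$

## 5 Examples

Suppose there is one product for each combination of $d$ binary attributes, and a customer may fix any of the attributes. The menus are then the subcubes of $\{0,1\}^d$. Alternatively, suppose the elements are points on a map, and menus are cut out by regions. In both cases we discard sets with fewer than two elements. The proof of the next theorem is in Appendix C.

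**Theorem 11.**

*(a) For the subcubes of $\{0,1\}^d$, with $n=2^d$, we have $H=3^d-2^d$. Hence $Q=\Theta\big(\frac{n^{\log_23}}{\epsilon^2}\log\frac1\delta\big)$ for $\delta\le n^{-2}$.*

*(b) For any $n$ distinct points in the plane and menus cut out by closed disks, $H\le6n(1+\ln n)$.*

*(c) For every even $n$, there are $n$ points for which the menus cut out by closed axis-parallel rectangles have $H\ge n^2/4$.*

## 6 Conclusion

The linear maxing bound and quadratic ranking bound of [1] are the extreme cases of one law. Under SST alone, the cost of maxing over a family of menus is governed by its hub number, up to polylogarithmic factors. With $m\le n^2$ menus it can grow by a factor $\sqrt m$, whereas the triangle inequality keeps it near-linear.

Two gaps remain. We do not know whether the $\log n$ loss in Theorem 4 is necessary at constant $\delta$. Nor do we know whether Theorem 2 is tight up to constants for all $m<\log^{26}n$.

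## A Lower Bounds

### A.1 Proof of Lemma 1

Order the elements tier by tier, using the orders that make $G$ a staircase. For $x$ before $y$, set $\tilde p'_{x,y}=2\epsilon$ if they lie in different tiers or $(x,y)\in G$. Otherwise set $\tilde p'_{x,y}=\mu$, where $0<\mu<\epsilon$. As in [1], the small positive $\mu$ avoids ties that would violate SST.

To verify SST, let $x,y,z$ be in order. If $x$ and $z$ lie in different tiers, $\tilde p'_{x,z}$ has the largest possible value. Otherwise all three share a tier, and $(x,y)\in G$ or $(y,z)\in G$ implies $(x,z)\in G$.

Let $A$ be the event $Y\cap G\ne\varnothing$, and let $a=P_0(A)$. In the new model $A$ implies an error, so $P'(A)\le\delta$. We use the change-of-measure inequality [9, Lemma 1], valid for every event determined by the algorithm's run:

$$\sum_{\{x,y\}}E_0N_{x,y}\ \mathrm{kl}(p_{x,y},p'_{x,y})\ \ge\ \mathrm{kl}(P_0(A),P'(A)).$$

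Here $\mathrm{kl}$ is binary relative entropy. The right side is at least $a\ln\frac a\delta+(1-a)\ln(1-a)\ge\varphi(a)$.

On the left, pairs in different tiers contribute nothing. A pair in $G$ has divergence $-\frac12\ln(1-16\epsilon^2)\le11\epsilon^2$. The other pairs contribute at most $E_0N\cdot\mathrm{kl}(\frac12,\frac12+\mu)$, which vanishes as $\mu\to0$. ∎

### A.2 Proof of Theorem 2

Let $q\le n$ be the largest integer with $\binom q2\le m$, so $q\ge2$. If $q<n$, then $2m<q(q+1)\le6(q-1)^2$. If $q=n$, then $m\le4(q-1)^2$. In both cases $q-1\ge\sqrt m/2$.

Partition $[n]$ into blocks $A_1,\dots,A_q$ of size at least $\lfloor n/q\rfloor\ge\frac n{2q}$. Take the menus $A_i\cup A_j$ for $i\ne j$, and use a single tier.

For each menu, one of its blocks, say $A_j$, contains the output with $P_0$-probability at least $\frac12$. For each $x\in A_i$, the set $\{x\}\times A_j$ is a staircase: put $x$ first and $A_j$ last. It meets $Y$ with probability at least $\frac12$. By Lemma 1 and (2), the expected number of comparisons between $x$ and $A_j$ is at least $\frac{\ln(1/\delta)}{121\epsilon^2}$.

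Different choices of the menu and of $x$ involve disjoint sets of pairs. There are at least $\binom q2\frac n{2q}\ge\frac{n\sqrt m}8$ such choices. ∎

### A.3 Proof of Lemma 3

For distinct $x,y$,

$$\Pr(\xi_x\ge\theta\xi_y)=\int_0^\infty\frac{ds}{(1+s)^2(1+\theta s)}\le\int_0^1\frac{ds}{1+\theta s}+\frac1\theta\int_1^\infty\frac{ds}{(1+s)^2}=\frac{\ln(1+\theta)+\frac12}\theta.$$

Doubling and using $1+\theta\le n^2$ gives the first statement.

Now fix a set of at least $H$ within-tier ordered pairs. In a random partition $[n]=V_1\cup V_2$, each pair lies in $V_1\times V_2$ with probability $\frac14$. Fix a partition for which $k\ge H/4$ of them do, and keep only those.

For each $x\in V_1$ that has $d_x\ge1$ partners in $V_2$, let $u_x$ be the smallest strength among its partners. Then

$$\Pr(u_x>16/d_x)=(1+16/d_x)^{-d_x}\le\tfrac1{17}.$$

Since $\sum_xd_x=k$, Markov's inequality shows that, except with probability $\frac2{17}$, the elements with $u_x\le16/d_x$ have total degree at least $k/2$. In that event

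$$\sum_x\frac1{u_x}\ge\frac k{32}\ge\frac H{128}=8\theta.$$

Condition on strengths in $V_2$ for which this holds. The staircase misses all kept pairs only if $\xi_x<\theta u_x$ for every such $x$. The strengths in $V_1$ are independent, so this has probability

$$\prod_x\Big(1+\frac1{\theta u_x}\Big)^{-1}\le\Big(1+\sum_x\frac1{\theta u_x}\Big)^{-1}\le\frac19.$$

Finally, $\frac2{17}+\frac19<\frac14$. ∎

### A.4 Proof of Theorem 4

Choose $\mathcal T$ with $h(\mathcal F^{\mathcal T})=H$. In the null model, a correct output for $S$ must lie in $S^{\mathcal T}$. If all outputs are correct, then $Y$ contains the claims of a hub assignment for $\mathcal F^{\mathcal T}$. Hence $P_0(|Y|\ge H)\ge\frac78$.

Let $G$ be a random staircase, independent of the run. Suppose it contains each unordered pair with probability at most $\rho$, and meets each set of at least $H$ within-tier ordered pairs with probability at least $\alpha$. Then the average of $P_0(Y\cap G\ne\varnothing)$ over $G$ is at least $\frac78\alpha$. Averaging Lemma 1 and applying Jensen's inequality gives

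$$E_0N\ \ge\ \frac{\varphi(7\alpha/8)}{11\epsilon^2\rho}\qquad\text{whenever }\tfrac78\alpha\ge\delta.\tag{3}$$

For the first statement, take $G=G_\theta$. Lemma 3 gives $\alpha=\frac34$ and $\rho=5120\ln n/H$, and the bound follows from (2) and (3).

For the second, let $G$ consist of one pair chosen uniformly from the $J\le n^2$ within-tier ordered pairs. Then $\rho=2/J$ and $\alpha=H/J\ge\frac1{2n}$. Since $\delta\le n^{-2}$ and $n\ge2^{12}$,

$$\frac{7\alpha}{8e\delta}\ge\frac1{7n\delta}\ge\frac{\delta^{-1/2}}7\ge\delta^{-1/4}.$$

Thus (3) applies and gives $E_0N\ge\frac{7H}{704\epsilon^2}\ln\frac1\delta$. ∎

## B Maxing

### B.1 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Points of different grids are at least $5\eta$ apart, so an element is borderline for at most one grid.

Let $\sigma$ be the largest estimate in $S$. By (1), $b(S)$ has the largest true score in $S$, so its estimate lies in $[\sigma-2\eta,\sigma]$. This proves (b). If $S$ is not clear, that interval contains a grid point, and so $b(S)$ is borderline. This proves (a).

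For (c), let $f$ and $\ell$ be the first and last elements of $C$ in the ranking. Their true scores differ by at most $5\eta w+2\eta\le\frac\epsilon{2K}$, so

$$\sum_{z\in T}(p_{f,z}-p_{\ell,z})\le\frac{\epsilon|T|}{2K}.$$

By (1), every term is nonnegative. If $z\in B(C)$, choose $y\in C$ with $|p_{y,z}-p_{z,z}|\ge\epsilon/2$. By (1), both $p_{y,z}$ and $p_{z,z}$ lie in $[p_{\ell,z},p_{f,z}]$. Each $z\in B(C)$ therefore contributes at least $\epsilon/2$ to the sum. ∎

*Proof of Lemma 6.* An estimate above $5\epsilon/8$ implies a true value above $\epsilon/2$, so $W_C\subseteq B(C)$. If the hub $r$ passes, then $\tilde p_{x,r}\le\epsilon$ for all $x\in S$. Otherwise some $x\in S$ has $\tilde p_{x,r}>3\epsilon/4$, and (1) gives $\tilde p_{b(S),r}>3\epsilon/4$. Then $(b(S),r)$ is a checked claim whose estimate exceeds $5\epsilon/8$. ∎

### B.2 Proof of Theorem 7

There are $D^2$ rounds. Each estimates at most $n$ scores within $\eta=\frac\epsilon{12DK^2}$ and checks at most $H(\mathcal F)$ claims, because step 3 always uses a tiering. This gives the comparison bound in every run.

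At most $D^2(n+n^2)\le2n^4$ estimates are made, so all are accurate with probability $\ge1-\delta$. Assume that they are.

We show that after $j$ rounds of a pass:

- every live tier has at most $n/K^j$ elements;
- for every active $S$, the set $S^{\mathcal T}$ lies in a live tier and contains $b(S)$.

Both statements hold for $j=0$. If $S$ stays active in step 2, Lemma 5(b) puts $b(S)$ in the new $S^{\mathcal T}$. By Lemma 6, either step 4 outputs an $\epsilon$-maximum of $S^{\mathcal T}$, and hence of $S$, or $b(S)\in W_C$. In the latter case, step 5 makes $S^{\mathcal T}=S\cap W_C$. By Lemmas 5(c) and 6, $W_C$ is at least $K$ times smaller than the tier it came from. This completes the induction.

Since $K^D>n$, no menu is active at the end of a pass. A menu that is still unanswered was therefore deactivated in step 2, and by Lemma 5(a) its best element was borderline. By induction on passes, $M$ contains $b(S)$ for every unanswered $S$.

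Also by Lemma 5(a), each round adds at most $|M|/w$ elements to $M'$. Thus $|M'|\le D|M|/w=|M|/K$. After $D$ passes $M$ is empty, so every menu has been answered. ∎

### B.3 Proof of Lemma 9

Fix positions $t<j$ in the random order. Let $U$ consist of the elements at positions $1,\dots,t$ and $j$. If the elements at positions $j$ and $t$ form a claim for $S$, then they are exactly $S\cap U$. Given $U$, they are a uniformly random pair from $U$. Hence they form a claim with probability at most $2m/(t(t+1))$ in case (a), and at most $6/t$ in case (b). Summing over $t$ and $j$ proves (b).

In case (a), for any $\tau>0$, the expected number of claims whose hub lies after position $\tau$ is at most

$$|V|\sum_{t>\tau}\frac{2m}{t(t+1)}\le\frac{2|V|m}\tau.$$

There are at most $\tau|V|$ other claims, and $\tau=\sqrt{2m}$ gives the first bound.

Among these other claims $(x,r)$, at most $\tau|B|$ have $x\in B$. The first $\lfloor\tau\rfloor$ positions hold at most $\tau|B|/|V|$ elements of $B$ in expectation, so at most $\tau|B|$ claims have $r\in B$ in expectation. For nonempty $B$, taking $\tau=\sqrt{|V|m/|B|}$ gives the second bound. ∎

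### B.4 Proof of Theorem 10

Outside step 6, at most $n^3$ estimates are made. All are accurate except with probability $\delta/n^7$. Over both grids, median elimination fails with probability at most $\delta/4$, and step 6 fails with probability at most $\delta/2$.

*Correctness.* Assume none of these failures occurs. By Lemma 5(a) and (b), each menu is clear for one of the two grids, and its replacement retains its best element.

Suppose a claim $(x,r)$ has $\tilde p_{x,r}>\epsilon$. Then $\tilde p_{x_0,y_0}>3\epsilon/4$. If $x$ equals or precedes $x_0$, then (1) gives $\tilde p_{x,y_0}>3\epsilon/4$, so $x\in Z$. Otherwise (1) gives $\tilde p_{x_0,r}>\epsilon$, so $r\in Z$. In both cases the claim is checked and $r$ becomes suspect.

Hubs that are not suspect are therefore correct. For every other menu, Lemma 6 shows that either its hub passes and is correct, or its best element survives into step 6.

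*Comparisons.* Every run uses $\mathcal O(n^3\epsilon^{-2}\log\frac n\delta)$ comparisons, so runs with an inaccurate estimate contribute negligibly to the expectation. The Borda estimates and step 3 cost $\mathcal O(nK^2\epsilon^{-2}\log\frac n\delta)$.

Fix accurate Borda estimates and a grid, and let $m_C$ be the number of menus assigned to window $C$. By Cauchy–Schwarz,

$$\sum_C\sqrt{|C|\,m_C}\le\sqrt{nm}.\tag{4}$$

We have $\log\frac{8n}{\delta|C|}=\mathcal O\big(\sqrt{n/|C|}\,\log\frac1\delta\big)$. By Lemma 9(a) and (4), the expected cost of step 2 is

$$\mathcal O\Big(\frac1{\epsilon^2}\sum_C|C|\sqrt{m_C}\,\log\frac{8n}{\delta|C|}\Big)=\mathcal O\Big(\frac{n\sqrt m}{\epsilon^2}\log\frac1\delta\Big).$$

When the estimates are accurate, $Z$ and all suspect hubs lie in $B(C)$. So every claim checked in step 4 has an element in $B(C)$. This set does not depend on the random order, and it has at most $n/K$ elements. By Lemma 9(a) and (4), the expected number of claims with an element in some $B(C)$ is at most $4n\sqrt{m/K}$. Each check costs $\mathcal O(\epsilon^{-2}\log\frac n\delta)$.

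The sets reaching step 6 lie in the disjoint sets $W_C$, and $|W_C|\le\min(|C|,n/K)\le\sqrt{|C|n/K}$. For any tiering, apply Lemma 9(a) to the intersection of each tier with each $W_C$. This bounds the hub number of the remaining family by

$$\sum_C3|W_C|\sqrt{m_C}\le3n\sqrt{m/K}.$$

By Theorem 7, step 6 costs $\mathcal O\big((n\sqrt{m/K}\log^2n+n\log^4n)\,\epsilon^{-2}\log\frac n\delta\big)$.

Substituting $K=\lceil\log^6n\rceil$ and $\log\frac n\delta=\mathcal O(\log n\log\frac1\delta)$ gives the stated upper bound. Theorem 2 supplies the matching lower bound. ∎

## C Examples

### C.1 Proof of Theorem 11

(a) There are $3^d-2^d$ subcubes of positive dimension. With a single tier, any hub assignment pairs each subcube's hub with the opposite vertex of that subcube. This pair determines the subcube, so $H\ge3^d-2^d$.

Conversely, given a tiering, order the elements tier by tier and let each hub be the first element of its set. Suppose $(x,r)$ is a claim arising from the subcube $S$. The smallest subcube $A$ containing $x$ and $r$ lies inside $S$. Hence $r$ is the first element of $A$, and $x$ is its opposite vertex in $A$. So $A$ determines the claim, and $H\le3^d-2^d$. Corollary 8 with $c=\frac12$ gives the bound on $Q$.

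(b) For any subset $U$ of the points, a pair cut out of $U$ by a closed disk is an edge of the Delaunay graph of $U$. That graph is planar, so there are at most $3|U|$ such pairs. For any tiering, apply Lemma 9(b) in each tier and sum.

(c) Let $n=2k$, and take the points $\pm(i,k+1-i)$ for $1\le i\le k$. Within either quadrant, no point dominates another coordinatewise. Hence the rectangle spanned by one point from each quadrant contains no third point. This gives $k^2$ distinct two-element menus, and with a single tier each needs its own claim. ∎
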